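# Optimal coupling of recursive algorithms with state dependent noise over exponentially long times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take two stochastic recursions with small step size $\varepsilon$, or one recursion and a model for it. Suppose that each obeys a sample path large deviations principle uniformly in its past and starts at a stable equilibrium of its mean dynamics. We find the least uniform distance at which a coupling can hold the two processes for a time $e^{\kappa/\varepsilon}$. As $\varepsilon\to0$, it converges to the largest Hausdorff distance between corresponding level sets of the two action functionals, over levels up to $\kappa$. Here $\kappa$ must be below the cost of leaving the domains of attraction. We also assume an entrance condition, which holds for nondegenerate noise, and for smooth finite state Markov noise at a linearly stable equilibrium. The limit is zero exactly when the equilibria coincide and the Hamiltonians agree wherever the quasipotential is below $\kappa$. In this setting, smooth finite state noise that depends on the state can therefore be replaced, path by path, by independent exogenous noise acting through a Lipschitz vector field. We also treat bounded time intervals, steps of order $1/\log n$ and the Gaussian approximation.

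*AMS subject classifications.* Primary 60F10; secondary 60F15, 62L20.

*Key words and phrases.* Large deviations, recursive algorithms, state dependent noise, coupling, strong approximation.

## 1. Introduction

Our subject is the long term behavior of recursions in $\mathbb R^d$ of the form

$$X^\varepsilon_{n+1}=X^\varepsilon_n+\varepsilon b(X^\varepsilon_n,\xi_{n+1}),\tag{1.1}$$

where the noise may be correlated and its law may depend on the state. Write $x^\varepsilon$ for the piecewise linear interpolation with mesh $\varepsilon$. Extending work of Freidlin [9] and of Azencott and Ruget [3], Dupuis [7] proved a large deviations principle (L.D.P.) for $x^\varepsilon$ from hypotheses on the conditional exponential moments of its increments. See [11, 12] for later versions.

Such a principle is used mainly on time scales $e^{\kappa/\varepsilon}$, where it yields exit times, exit points and invariant measures [10]. Each of these is one statistic of a long run. We ask about the run itself:

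*Given two such processes, how close can a coupling keep their paths throughout $[0,e^{\kappa/\varepsilon}]$?*

The second process might be the mean differential equation, a diffusion, or a recursion with simpler noise. The answer tells us when it can be substituted for the first.

Dupuis observes that Freidlin's pathwise comparison is unavailable when the noise depends on the state. One of his substitutes is a comparison between level sets of Legendre transforms [7, Lemma 2.4]. We show that a comparison of level sets, made in path space, can be turned back into a pathwise comparison with no loss.

**The model.** For $i=1,2$, let $x_i^\varepsilon$ be a continuous process on $[0,\infty)$ with a fixed starting point $x_i^0$. It need not be Markov. To it are attached a Hamiltonian $H_i(x,\alpha)$, its Legendre transform $L_i(x,\beta)$, and the action

$$S_i(\phi)=\int L_i(\phi,\dot\phi)\,dt .$$

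The integral is over the domain of $\phi$, and the action is infinite unless $\phi$ is locally absolutely continuous.

**Assumption B1.** $H_i$ is continuous, is convex and differentiable in $\alpha$, and has $H_i(x,0)=0$. The field $\bar b_i=\nabla_\alpha H_i(\cdot,0)$ is locally Lipschitz. For each $T$ and $s$, the paths on $[0,T]$ that start in a given compact set and have action at most $s$ form a compact set.

Moreover, let $\varepsilon_k\to0$ and $t_k\ge0$. Let $\omega_k$ be histories of $x_i^{\varepsilon_k}$ up to time $t_k$, outside fixed null sets, whose endpoints converge to $y$. Then the conditional laws of $x_i^{\varepsilon_k}(t_k+\cdot)$ given $\omega_k$ obey the L.D.P. on $C[0,T]$ with speed $1/\varepsilon_k$. The rate is $S_i$ on paths from $y$, and is infinite on other paths.

This is what the theorems of [7] provide (Section 4.1). By passing to subsequences, one sees that the resulting bounds are uniform over histories that end in a compact set. The paths of zero action are the solutions of $\dot z=\bar b_i(z)$, which we call *trajectories*.

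**Assumption B2.** The point $\bar x_i$ is an asymptotically stable equilibrium whose domain of attraction contains $x_i^0$. There are $\bar\kappa>0$, $r_0>0$ and a compact subset $F_i$ of this domain with the following property. Every path that starts within $r_0$ of $\bar x_i$ and has action at most $\bar\kappa$ stays in the interior $F_i^\circ$.

Thus $\bar\kappa$ lies below the cost of escape. Define the level sets

$$\Phi_i(s)=\{\phi:\mathbb R\to\mathbb R^d:\ \phi(t)\to\bar x_i\text{ as }t\to-\infty,\ S_i(\phi)\le s\}.$$

The last assumption says that these excursions can be entered from any point near the equilibrium.

**Assumption B3.** Given $\psi\in\Phi_i(\bar\kappa)$ and $h>0$, there are $r>0$ and $R_0$ such that the following holds. If $R\ge R_0$ and $|y-\bar x_i|\le r$, there is a path $\tilde\psi$ on $[-R,\infty)$ that starts at $y$, stays within $h$ of $\psi$, and has $S_i(\tilde\psi)\le S_i(\psi)+h$.

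**Notation.** We write $\|\cdot\|$ for the supremum norm, $d_H$ for the associated Hausdorff distance, and $|x|_i=|x-\bar x_i|$. An event holds w.h.p. if its probability tends to 1 as $\varepsilon\to0$. With $z_i$ the trajectory from $x_i^0$, set

$$\Delta_0=\sup_{t\ge0}|z_1(t)-z_2(t)|,\qquad \Delta(\kappa)=\sup_{0\le s\le\kappa}d_H\big(\Phi_1(s),\Phi_2(s)\big).\tag{1.2}$$

Note that $\Delta(\kappa)\ge\Delta(0)=|\bar x_1-\bar x_2|$. If the processes start at their equilibria, then $\Delta_0=\Delta(0)$.

Our main result is the following. Assume B1–B3, and let $0<\kappa<\bar\kappa$ and $h>0$. Then:

(i) some coupling keeps the paths within $(\Delta_0\vee\Delta(\kappa))+h$ of each other on $[0,e^{\kappa/\varepsilon}]$, w.h.p.;

(ii) under every coupling their distance on this interval exceeds $(\Delta_0\vee\Delta(\kappa))-h$, w.h.p.

When the second process is the mean differential equation, this gives the Freidlin–Wentzell exit time asymptotics for balls. When the two Hamiltonians, equilibria and starting points agree, it gives a coupling whose error tends to zero, however different the two noises may be.

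**Earlier work.** Strong approximation of Markov recursions goes back to Kurtz [14], who used the Komlós–Major–Tusnády theorem [13] on bounded time intervals. De Simoi, Liverani, Poquet and Volk [6] couple certain fast–slow maps with diffusions over longer intervals.

The closest result we know is that of Prodhomme [17]. He couples a density dependent Markov chain of scale $1/\varepsilon$, near a stable equilibrium, with its Gaussian approximation. The error stays below $\delta$ for a time at least of order $\exp(c\delta/\varepsilon)$, for some $c>0$. He treats tolerances that shrink with $\varepsilon$, which we do not. For a fixed tolerance, (i) and (ii) give the exact exponent, for an arbitrary pair of processes satisfying B1–B3.

The argument for (ii) adapts that of Bártfai [4] and of Erdős and Rényi [8]. The main work is in (i). An L.D.P. fixes probabilities only up to factors $e^{o(1/\varepsilon)}$, whereas a coupling must have exact marginals. We close this gap with Strassen's theorem [18], by matching each excursion with a slightly cheaper one.

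This cannot simply be done on consecutive fixed intervals. Some excursions occur just after an endpoint, and their best partners have to begin before it. We therefore cut both processes at common random times, near which excursions are penalized gradually. The cuts are produced by a variant of the splitting device of Athreya and Ney [1] and Nummelin [16]. The resulting couplings anticipate the future of the noise.

Section 2 proves (i). Section 3 proves (ii) and characterizes the case $\Delta(\kappa)=0$. Section 4 verifies the assumptions for several classes of noise. Section 5 treats bounded intervals and decreasing steps, and Section 6 applies the results to the replacement of one noise by another. Two elementary facts about the action are proved in the Appendix.

## 2. Upper bounds

**Theorem 2.1.** *Assume* B1–B3, *and let $0<\kappa<\bar\kappa$ and $h>0$. There are couplings of $x_1^\varepsilon$ and $x_2^\varepsilon$ under which, w.h.p.,*

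$$\sup_{0\le t\le e^{\kappa/\varepsilon}}|x_1^\varepsilon(t)-x_2^\varepsilon(t)|\le(\Delta_0\vee\Delta(\kappa))+h .$$

*There is also $t_1<\infty$ such that, w.h.p., $x_i^\varepsilon(t)\in F_i$ for $t_1\le t\le e^{\kappa/\varepsilon}$.*

The proof rests on three lemmas. The first couples two measures on a fixed space.

**Lemma 2.1.** *Let $\mu_1^\varepsilon,\mu_2^\varepsilon$ be probability measures on a Polish space with metric $d$, defined along a sequence $\varepsilon\to0$. Suppose that they obey the large deviations upper bound with rate functions $I_1,I_2$ that have compact level sets. Let $\delta,\kappa>0$, and let $U_1,U_2$ be open sets with $d\le\delta$ on $U_1\times U_2$.*

*Suppose that for every $\phi\notin U_1$ with $I_1(\phi)\le\kappa$ there is $\psi$ with $d(\phi,\psi)<\delta$ such that*

$$\liminf\varepsilon\log\mu_2^\varepsilon(O')>-I_1(\phi)\quad\text{for every neighborhood }O'\text{ of }\psi .$$

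*Suppose the same with the indices exchanged. Then for small $\varepsilon$ there is a coupling with $P\{d>\delta\}\le e^{-\kappa/\varepsilon}$.*

**Proof.** Put $p=e^{-\kappa/\varepsilon}$, and let $A^\delta$ denote the closed $\delta$-neighborhood of $A$. By Strassen's theorem [18, Theorem 11], the coupling exists if $\mu_1^\varepsilon(A)\le\mu_2^\varepsilon(A^\delta)+p$ for all closed $A$.

Take $\phi$ in the compact set $\{I_1\le\kappa\}\setminus U_1$, with partner $\psi$. Let $O'$ be a ball about $\psi$ of radius less than $(\delta-d(\phi,\psi))/2$. By lower semicontinuity and the upper bound, there is a ball $O$ about $\phi$, of no larger radius, with $\mu_1^\varepsilon(O)/\mu_2^\varepsilon(O')\to0$. Finitely many such balls $O_1,\dots,O_n$ cover the compact set.

On the closed complement of $U_1\cup O_1\cup\dots\cup O_n$ we have $\inf I_1>\kappa$, so this complement has measure at most $p$ for small $\varepsilon$. Hence, for small $\varepsilon$, every Borel set $A$ disjoint from $U_1$ satisfies

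$$\mu_1^\varepsilon(A)\le p+n\max_{l:\,O_l\cap A\ne\emptyset}\mu_1^\varepsilon(O_l)\le p+\mu_2^\varepsilon\{\psi:d(\psi,A)<\delta\}.\tag{2.1}$$

The same holds with the indices exchanged. If a closed set $A$ meets $U_1$, then the complement of $A^\delta$ misses $U_2$. The exchanged form of (2.1), applied to this complement, gives $1-\mu_2^\varepsilon(A^\delta)\le p+1-\mu_1^\varepsilon(A)$. □

The second lemma is deterministic. It is essential that its constants do not depend on the length of the time interval. The proof uses the concentration compactness method of Lions [15].

**Lemma 2.2.** *Let $0<\kappa<\bar\kappa$ and $\eta>0$. There are $r,\theta,T_0>0$ for which the following holds, as does the statement with the indices exchanged.*

*Let $\phi$ be a path on $[0,\tau]$ with $|\phi(0)|_1\le3r$ and $S_1(\phi)\le\kappa+\theta$. Suppose that $\{t:|\phi(t)|_1\ge\eta\}$ is nonempty, and that its first and last points $u_-,u_+$ lie in $[T_0,\tau-T_0]$. Then from every $y$ with $|y|_2\le3r$ there is a path $\psi$ on $[0,\tau]$ that is a trajectory of $\bar b_2$ on $[0,u_--T_0]$ and on $[u_++T_0,\tau]$, and satisfies*

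$$\|\phi-\psi\|\le\Delta(\kappa)+4\eta,\qquad S_2(\psi)\le S_1(\phi)-\theta .$$

**Proof.** The statement persists when $r$ or $\theta$ is decreased or $T_0$ is increased. So if it fails, there are counterexamples $(\phi_k,\tau_k,y_k)$ for $r=\theta=1/k$ and $T_0=k$, with the indices in a fixed order. For large $k$, $\phi_k$ stays in $F_1$.

Call $t$ *active* if $|\phi_k(t)|_1\ge\eta$. By Lemma A.1(a), there are $T,c>0$ such that $\phi_k$ spends action more than $c$ on $[t-T,t]$ for each active $t$. The active times are therefore covered by a bounded number of intervals of bounded length.

Pass to a subsequence, and merge those intervals whose distance stays bounded. We obtain active times $u_k^1<\dots<u_k^n$ and a constant $R_1$ such that every active time is within $R_1$ of some $u_k^j$. The distances of these times from each other and from $0$ and $\tau_k$ tend to infinity.

Along a further subsequence, $\phi_k(u_k^j+\cdot)$ converges locally uniformly to a path $\phi^j$. Let $s_j=S_1(\phi^j)$. By Lemma A.1, $\phi^j\in\Phi_1(s_j)$, and $s_j>0$ because $|\phi^j(0)|_1\ge\eta$. Lower semicontinuity on disjoint windows gives

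$$\sum_j s_j\le\liminf_k S_1(\phi_k)\le\kappa .$$

By (1.2) and Lemma A.2 there are $\psi^j\in\Phi_2(s_j)$ with

$$\|\psi^j-\phi^j\|\le\Delta(\kappa)+2\eta,\qquad S_2(\psi^j)<s_j .$$

Choose $h\in(0,\eta)$ so that $S_2(\psi^j)+2h\le s_j$ for all $j$. Take $h$ also so small that trajectories from $\{|x|_2\le2h\}$ stay in $\{|x|_2<\eta\}$ and converge uniformly to $\bar x_2$. Apply B3 to each $\psi^j$ with this $h$. Fix $R\ge R_1$ large enough for all $j$, and such that $|\psi^j(R)|_2\le h$.

Build $\psi_k$ from $y_k$ as follows. Outside the windows $[u_k^j-R,u_k^j+R]$, follow the trajectory of $\bar b_2$. On the $j$th window, follow the translate of the path that B3 supplies for $\psi^j$ and the current position. This is possible for large $k$, because the gaps tend to infinity and so $\psi_k$ reaches each window arbitrarily near $\bar x_2$.

For large $k$,

$$S_2(\psi_k)\le\sum_j(s_j-h)\le S_1(\phi_k)-1/k .$$

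On the windows, $|\phi_k-\psi_k|\le\Delta(\kappa)+2\eta+h+o(1)$. Off them, $|\phi_k-\psi_k|\le|\bar x_1-\bar x_2|+2\eta$. The windows lie within $R\le k$ of active times. So $\psi_k$ has all the required properties, which is a contradiction. □

**The cuts.** Fix $\kappa$ and $\eta$, and take $r,\theta,T_0$ from Lemma 2.2. Decrease $r$ and $\theta$ so that $3r\le r_0$ and $\kappa+\theta<\bar\kappa$, and so that trajectories from $\{|x|_i\le3r\}$ stay in $\{|x|_i\le\eta/4\}$.

Choose $T_1\ge T_0\vee1$ so that all trajectories from $F_i\cup\{x_i^0\}$ lie in $\{|x|_i\le r/2\}$ from time $T_1-T_0$ on. Then choose $\lambda$ and $Z$ with

$$\lambda=\frac{\theta}{8T_1},\qquad\lambda(Z-T_1)>\bar\kappa,\tag{2.2}$$

and put $t_j=4jZ$ for $j\ge1$.

The following construction is made for each process separately, and we mostly omit the index $i$. With $\sup\emptyset=0$, define

$$G_j^-(\phi)=\lambda\,1\{\phi(t_j-2Z)\in F_i^\circ\}\,\sup\{Z-u:\ 0\le u\le Z,\ |\phi(t_j-u)|_i>r\},$$

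$$G_j^+(\phi)=\lambda\,1\{|\phi(t_j)|_i<3r\}\,\sup\{Z-u:\ 0\le u\le Z,\ |\phi(t_j+u)|_i>\eta/2\}.$$

These penalties are bounded and lower semicontinuous. They vanish off the closed sets

$$\mathcal B_j^-=\Big\{\phi(t_j-2Z)\in F_i,\ \max_{0\le u\le Z}|\phi(t_j-u)|_i\ge r\Big\},$$

$$\mathcal B_j^+=\Big\{|\phi(t_j)|_i\le3r,\ \max_{0\le u\le Z}|\phi(t_j+u)|_i\ge\eta/2\Big\},$$

respectively. Neither set contains a trajectory. By compactness there is $c_0>0$ such that every path in $\mathcal B_j^-$ spends action at least $2c_0$ on $[t_j-2Z,t_j]$, and every path in $\mathcal B_j^+$ spends at least $2c_0$ on $[t_j,t_j+2Z]$. By B1, for small $\varepsilon$, each set has conditional probability at most $e^{-c_0/\varepsilon}$ given the history at the left end of its interval.

Let $\mathcal F_t$ be the natural filtration, and set

$$\rho_j^-=\frac{e^{-G_j^-/\varepsilon}}{E[e^{-G_j^-/\varepsilon}\mid\mathcal F_{t_j-2Z}]},\qquad\rho_j^+=\frac{e^{-G_j^+/\varepsilon}}{E[e^{-G_j^+/\varepsilon}\mid\mathcal F_{t_j}]} .$$

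Fix $\gamma\in(0,c_0)$ so small that $\gamma'=\gamma/(2c_0)$ satisfies $\gamma'\bar\kappa\le\theta/4$. The same $c_0$ and $\gamma$ are used for both processes. Put $q=e^{-\gamma/\varepsilon}$, and define $\sigma_j$ by

$$(1-q)\rho_j^-\rho_j^++q\sigma_j=1 .\tag{2.3}$$

For small $\varepsilon$ we have $\rho_j^-\rho_j^+\le(1-e^{-c_0/\varepsilon})^{-2}\le1+q/2$. Off $\mathcal B_j=\mathcal B_j^-\cup\mathcal B_j^+$ we have $\rho_j^-\rho_j^+\ge1$. Consequently

$$\tfrac12\le\sigma_j\le e^{\gamma/\varepsilon},\qquad\sigma_j\le1\ \text{ off }\mathcal B_j .\tag{2.4}$$

Both $\rho_j^-\rho_j^+$ and $\sigma_j$ are $\mathcal F_{t_j+2Z}$-measurable and have conditional mean 1 given $\mathcal F_{t_j-2Z}$.

Now declare the times $t_j$ to be *cuts* independently, each with probability $1-q$. Given the cuts, generate the process from its original law with successive density factors: $\rho_j^-\rho_j^+$ if $t_j$ is a cut, and $\sigma_j$ if it is not. By (2.3), averaging over the cuts returns the original law exactly. *We use the same cuts for both processes.*

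Suppose that $t_j$ and $t_{j+n}$ are consecutive cuts, and put $\tau=4nZ$. Let $\mu_i^\varepsilon$ be the law of $x_i^\varepsilon(t_j+\cdot)$ on $[0,\tau]$, given the cuts and the history of that process up to $t_j$. Relative to the original conditional law, it has density

$$\rho_j^+\,\sigma_{j+1}\cdots\sigma_{j+n-1}\,\rho_{j+n}^- .\tag{2.5}$$

**Lemma 2.3.** *Fix $m$, and let $\kappa'=\kappa+\theta/2$. The following holds for all small $\varepsilon$, uniformly in $j$, in $n\le m$, and in histories with $|x_i^\varepsilon(t_j)|_i<2r$ for $i=1,2$. There is a coupling of $\mu_1^\varepsilon$ and $\mu_2^\varepsilon$ under which, with probability at least $1-3e^{-\kappa'/\varepsilon}$:*

*(a) the two paths are within $\Delta(\kappa)+5\eta$ of each other;*

*(b) path $i$ stays in $F_i^\circ$ and ends in $\{|x|_i<2r\}$, for $i=1,2$.*

**Proof.** It is enough to consider a sequence $\varepsilon\to0$ along which $n$ is fixed and the starting points converge to $y_i$, with $|y_i|_i\le2r$. Shift time so that $t_j=0$.

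Write $G=G^++G^-$ for the sum of the penalties at the two ends. Let $N(\phi)$ count the interior indices $l$ with $\phi\in\mathcal B_l$. This function is bounded and upper semicontinuous, and $2c_0N\le S_i$. By (2.4), the density (2.5) lies between

$$2^{-n}e^{-G/\varepsilon}\quad\text{and}\quad2e^{(\gamma N-G)/\varepsilon}.\tag{2.6}$$

We apply the upper half of Varadhan's lemma, which holds for upper semicontinuous exponents that are bounded above [5, Section 4.3]. It shows that $\mu_i^\varepsilon$ obeys the upper bound with rate

$$I_i=(1-\gamma')S_i+G\quad\text{on paths from }y_i ,$$

and infinite rate elsewhere. This rate has compact level sets.

Suppose that $I_i(\phi)\le\kappa'$. Then $S_i(\phi)\le\kappa+\theta<\bar\kappa$, so $\phi$ stays in $F_i^\circ$ and the indicators in both penalties equal 1. Since $G(\phi)<\bar\kappa$, (2.2) gives

$$|\phi|_i\le\eta/2\ \text{ on }[0,T_1],\qquad|\phi|_i\le r\ \text{ on }[\tau-T_1,\tau].\tag{2.7}$$

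So the closed set on which (b) fails for path $i$ has $\mu_i^\varepsilon$-measure at most $e^{-\kappa'/\varepsilon}$ for small $\varepsilon$.

For (a) we apply Lemma 2.1 at level $\kappa'$, with $\delta=\Delta(\kappa)+5\eta$ and $U_i=\{\phi:\max_t|\phi(t)|_i<\eta\}$. Let $\phi\notin U_1$ have $I_1(\phi)\le\kappa'$. By (2.7), Lemma 2.2 applies to $\phi$ and gives a path $\psi$ from $y_2$ with $\|\phi-\psi\|<\delta$. The definitions of the penalties give

$$G^+(\phi)\ge\lambda(Z-u_-)_+,\qquad G^-(\phi)\ge\lambda\big(Z-(\tau-u_+)\big)_+ .$$

The path $\psi$ stays in $F_2$, and it is a trajectory before $u_--T_0$ and after $u_++T_0$. Hence $|\psi|_2\le\eta/4$ on $[0,u_--T_0]$ and $|\psi|_2\le r/2$ on $[u_++T_1,\tau]$. It follows that, on a whole neighborhood of $\psi$, the total penalty for process 2 is at most

$$G(\phi)+2\lambda T_1=G(\phi)+\theta/4 .$$

By B1 and the lower bound in (2.6), every neighborhood $O'$ of $\psi$ satisfies

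$$-\liminf\varepsilon\log\mu_2^\varepsilon(O')\le S_1(\phi)-\theta+G(\phi)+\theta/4\le I_1(\phi)-\theta/2 .$$

The same argument applies with the indices exchanged, so Lemma 2.1 gives (a). □

**Proof of Theorem 2.1.** Take $\eta=h/5$, and choose $m$ with $m\gamma>\kappa$. Sample the cuts. Since $q\to0$ and $e^{\kappa/\varepsilon}q^m\to0$, w.h.p. $t_1$ is a cut and no run of $m$ consecutive noncuts begins at an index below $e^{\kappa/\varepsilon}+2$.

On $[0,t_1]$, run the two processes independently. When $t_1$ is a cut, the density factor on this interval is $\rho_1^-\le2$. So w.h.p. each process stays within $r$ of its trajectory $z_i$. Their distance is then at most $\Delta_0+2\eta$, and $|x_i^\varepsilon(t_1)|_i<2r$.

Continue from cut to cut. Use the coupling of Lemma 2.3 whenever its hypotheses hold, and the independent coupling otherwise. The couplings can be selected measurably: those for which (a) fails with probability at most $e^{-\kappa'/\varepsilon}$ form a compact set, whose graph as a function of the two marginals is closed.

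Given the cuts, each process has the prescribed conditional law on each segment. It therefore has the correct law unconditionally.

Conclusion (b) for one segment supplies the hypothesis on the starting points of the next. At most $e^{\kappa/\varepsilon}$ segments are needed. So the probability that (a) or (b) ever fails is at most $3e^{(\kappa-\kappa')/\varepsilon}+o(1)$, which tends to zero. □

## 3. Lower bounds

**Theorem 3.1.** *Assume* B1–B3, *and let $0<\kappa<\bar\kappa$ and $\delta<\Delta_0\vee\Delta(\kappa)$. Under every coupling, w.h.p.,*

$$\sup_{0\le t\le e^{\kappa/\varepsilon}}|x_1^\varepsilon(t)-x_2^\varepsilon(t)|>\delta .$$

**Proof.** If $\delta<\Delta_0$, this follows from the convergence of $x_i^\varepsilon$ to $z_i$ on bounded intervals. So let $\delta<\Delta(\kappa)$. After exchanging the indices if necessary, there are $s\le\kappa$ and $\phi\in\Phi_1(s)$ at distance more than $\delta$ from $\Phi_2(s)$. By Lemma A.2 we may assume that $s<\kappa$.

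There are $R,h>0$ such that

$$S_2(\psi)>s+4h\quad\text{for all }\psi:[-R,R]\to F_2\text{ within }\delta+2h\text{ of }\phi .\tag{3.1}$$

Otherwise Lemma A.1 would give, in the limit $R\to\infty$ and $h\to0$, an element of $\Phi_2(s)$ within $\delta$ of $\phi$. Property (3.1) persists as $h$ decreases and $R$ increases. We may thus assume that $s+3h<\kappa$, and that B3 applies to $\phi$ with this $h$ and $R$ and some radius $r$.

Choose $T$ so that every trajectory from $F_1$ is within $r/2$ of $\bar x_1$ at time $T$. After time $t_1$, lay out $n=\lceil e^{(s+3h)/\varepsilon}\rceil$ consecutive slots of length $T+2R$. For small $\varepsilon$ they all lie in $[0,e^{\kappa/\varepsilon}]$. Call the last $2R$ time units of a slot its window, and translate $\phi|_{[-R,R]}$ to each window.

Suppose that $x_1^\varepsilon$ begins a slot in $F_1$. By B1 and B3, its conditional probability of staying within $2h$ of $\phi$ on the window is at least $\frac12e^{-(s+2h)/\varepsilon}$. By Theorem 2.1 it stays in $F_1$ w.h.p. So w.h.p. it follows $\phi$ to within $2h$ on some window.

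By (3.1) and B1, the probability that on some window $x_2^\varepsilon$ stays both in $F_2$ and within $\delta+2h$ of $\phi$ is at most $ne^{-(s+7h/2)/\varepsilon}$. This tends to zero, and $x_2^\varepsilon$ stays in $F_2$ w.h.p. Both conclusions concern only the marginal laws, and together they prove the theorem. □

Let $V_i(x)$ be the quasipotential: the infimum of the action over paths on $(-\infty,0]$ that lead from $\bar x_i$ to $x$. If process 2 is the mean differential equation of process 1, then $\Phi_2(s)$ consists of the constant path and

$$\Delta(\kappa)=\max\{|x|_1:V_1(x)\le\kappa\}.$$

This is the classical exit theorem for balls. At the other extreme, the Hamiltonian is a complete invariant for pathwise approximation.

**Corollary 3.1.** *Assume* B1–B3, *let $0<\kappa<\bar\kappa$, and start the processes at their equilibria. The following are equivalent.*

*(a) There are couplings under which their distance on $[0,e^{\kappa/\varepsilon}]$ tends to zero in probability.*

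*(b) $\bar x_1=\bar x_2$, and $H_1(x,\cdot)=H_2(x,\cdot)$ whenever $V_1(x)\wedge V_2(x)<\kappa$.*

**Proof.** By Theorems 2.1 and 3.1 and a diagonal argument, (a) is equivalent to $\Delta(\kappa)=0$. If (b) holds, then $\Phi_1(s)=\Phi_2(s)$ for $s<\kappa$, and Lemma A.2 deals with $s=\kappa$.

Conversely, let $\Delta(\kappa)=0$. The level sets are closed, so they coincide for $s\le\kappa$. In particular, $\bar x_1=\bar x_2$.

Take a path on a left half-line that comes from the equilibrium and has $S_1\le\kappa$. Continuing it by a trajectory of $\bar b_1$ shows that its $S_2$-action is at most its $S_1$-action. By symmetry, the two are equal.

Now let $V_1(x)<\kappa$ and fix $\alpha$. Reach $x$ with action less than $\kappa$, and append a short solution of $\dot\phi=\nabla_\alpha H_1(\phi,\alpha)$. One exists because the right side is continuous. The two actions of the appended piece are equal, so

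$$\int\big[\langle\alpha,\dot\phi\rangle-H_1(\phi,\alpha)\big]dt=S_1(\phi)=S_2(\phi)\ge\int\big[\langle\alpha,\dot\phi\rangle-H_2(\phi,\alpha)\big]dt .$$

Letting its length tend to zero gives $H_2(x,\alpha)\ge H_1(x,\alpha)$. We also have $V_2(x)<\kappa$, so symmetry gives equality. □

## 4. On Assumptions B1, B2 and B3

**4.1. The conditional L.D.P.** Suppose that the paths of $x^\varepsilon$ have a fixed Lipschitz constant. Suppose also that, for a Hamiltonian $H$ that is convex and continuously differentiable in $\alpha$,

$$|H(x,\alpha)-H(y,\alpha)|\le K|x-y|(1+|\alpha|),\tag{4.1}$$

and that for every $u>0$ and $\alpha$,

$$\limsup_{\varepsilon\to0}\Big|\frac\varepsilon u\log E\big[e^{\langle\alpha,x^\varepsilon(t+u)-x^\varepsilon(t)\rangle/\varepsilon}\,\big|\,\mathcal F^\varepsilon(t)\big]-H(x^\varepsilon(t),\alpha)\Big|\le Ku(1+|\alpha|).\tag{4.2}$$

Here $\mathcal F^\varepsilon(t)$ contains the past of the process. The bound is to be uniform in $t\ge0$ and over histories that end in a compact set.

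These are Assumptions A1 and A3 of [7]. Theorems 2.1 and 3.2 of that paper then give the L.D.P. with action $S$, and its Lemma A.1 gives compact level sets.

Conditions (4.1) and (4.2) pass to the conditional laws in B1. They also survive the vanishing translation that moves the starting points to $y$. The bounds obtained are uniform, so they survive averaging over any information in $\mathcal F^\varepsilon(t)$ beyond the past of the process. Thus B1 holds provided that $\bar b$ is locally Lipschitz.

B1 also holds for small noise diffusions with bounded Lipschitz coefficients, and for those with Lipschitz drift and additive noise [5, Section 5.6]. It holds for a differential equation with a Lipschitz vector field, for which $H=\langle\alpha,\bar b(x)\rangle$.

**4.2. Nondegenerate noise, or none.** Suppose that $L$ is continuous at $(\bar x,0)$. This is so if $H$ is $C^2$ near $(\bar x,0)$ and $\nabla_\alpha^2H(\bar x,0)$ is positive definite. Then B3 holds: join $y$ to $\psi(1-R)$ by a segment in unit time, and follow $\psi$ afterwards.

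If there is no noise, the only element of $\Phi(\bar\kappa)$ is constant, and B3 follows from stability.

**4.3. Finite state noise.** Here no nondegeneracy is needed. Consider (1.1), where $\xi_n$ takes finitely many values and

$$P\{\xi_{n+1}=k\mid\text{past}\}=p_{\xi_nk}(X_n^\varepsilon).$$

Assume that the positive entries of $p(x)$ form a fixed irreducible graph. Assume also that their logarithms and the functions $b(\cdot,k)$ are smooth and bounded, with bounded derivatives. We call this the *finite state model*.

Its Hamiltonian is the logarithm of the Perron root of the matrix $\big(p_{jk}(x)e^{\langle\alpha,b(x,k)\rangle}\big)$, and is smooth. Moving $x$ to $y$ changes each entry by a factor of at most $e^{K|x-y|(1+|\alpha|)}$. This gives (4.1) and (4.2), as in [7, Section 4.3], so B1 holds.

**Lemma 4.1.** *In the finite state model, assume* B2 *and suppose that every eigenvalue of $A=D\bar b(\bar x)$ has negative real part. Then* B3 *holds.*

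**Proof.** Let $\nu$ range over probability measures on the edges that have equal marginals $(\nu_j)$. By the L.D.P. for pair empirical measures [5, Section 3.1],

$$L(x,\beta)=\min\Big\{\mathcal R(x,\nu):\sum\nu_{jk}b(x,k)=\beta\Big\},\qquad\mathcal R(x,\nu)=\sum\nu_{jk}\log\frac{\nu_{jk}}{\nu_jp_{jk}(x)} .$$

The function $\mathcal R$ is continuous, and is Lipschitz in $x$. It vanishes only at the stationary pair law $\nu^*(x)$, and is smooth near that law.

Use a quadratic norm in which $\langle Az,z\rangle\le-2a|z|^2$ for some $a>0$. Given $\psi\in\Phi(\bar\kappa)$, choose minimizers $\nu(t)$ measurably. For a small $h_0>0$, let $\mathcal T$ be the set of times at which

$$|\psi(t)-\bar x|\le h_0\quad\text{and}\quad|\nu(t)-\nu^*(\psi(t))|\le h_0 .$$

The complement of $\mathcal T$ has finite measure, by Lemma A.1 and the finiteness of the action.

Starting from $y$ at time $-R$, solve

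$$\dot{\tilde\psi}=\sum\tilde\nu_{jk}\,b(\tilde\psi,k),\qquad\tilde\nu=\nu+1_{\mathcal T}\big(\nu^*(\tilde\psi)-\nu^*(\psi)\big).$$

Put $z=\tilde\psi-\psi$. While $|z|\le h_0$, the measure $\tilde\nu$ is admissible and $\mathcal R(\tilde\psi,\tilde\nu)\le\mathcal R(\psi,\nu)+C|z|$. On $\mathcal T$,

$$\dot z=\bar b(\tilde\psi)-\bar b(\psi)+\sum\big(\nu-\nu^*(\psi)\big)_{jk}\big(b(\tilde\psi,k)-b(\psi,k)\big),$$

so $\frac d{dt}|z|\le-a|z|$ if $h_0$ is small. Off $\mathcal T$, $\frac d{dt}|z|\le C|z|$. Hence

$$|z(t)|\le C_\psi e^{-a(t+R)}|z(-R)|,$$

with $C_\psi$ independent of $R$. Both $\|z\|$ and the extra action are therefore $O(|z(-R)|)$. This is small when $R$ is large and $y$ is near $\bar x$. □

**4.4. The restriction on $\kappa$.** By Lemma A.1(b), B2 holds for some $\bar\kappa>0$ at any asymptotically stable equilibrium that attracts the starting point. Beyond the cost of escape, the Hamiltonians no longer determine the answer.

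To see this, take a one dimensional gradient diffusion in a symmetric double well, started at one minimum, with escape cost $V$. Compare noise variances $\varepsilon$ and $a\varepsilon$, where $a>1$. By the exit theorem [10], w.h.p. the second process reaches the other minimum before the first leaves its well, and does so before time $e^{V/\varepsilon}$.

Now let $a=a(\varepsilon)$ decrease to 1 slowly enough. We obtain two families with the same Hamiltonian that no coupling keeps close up to time $e^{V/\varepsilon}$.

## 5. Bounded intervals and decreasing steps

On a bounded interval no stability is needed, and the corresponding formula determines the exponential rate at which the best coupling fails. Define $\Delta^T(\kappa)$ as in (1.2), using level sets of paths on $[0,T]$ that start at $x_i^0$. Let $p_\varepsilon(\delta)$ be the minimum over couplings of the probability that the distance on $[0,T]$ exceeds $\delta$.

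**Theorem 5.1.** *Assume* B1, *and let $\kappa,\delta>0$.*

*(a) If $\delta>\Delta^T(\kappa)$, then $\limsup\varepsilon\log p_\varepsilon(\delta)\le-\kappa$.*

*(b) If $\delta<\Delta^T(\kappa)$, then $\liminf\varepsilon\log p_\varepsilon(\delta)\ge-\kappa$.*

*In particular, two such families are exponentially equivalent on $[0,T]$ under some coupling if and only if they have the same rate function.*

**Proof.** For (a), apply Lemma 2.1 with $I_i$ the rate function of $x_i^\varepsilon$ and $U_i$ a small ball about $z_i$. A path outside $U_1$ with action $s\le\kappa$ has $s>0$. By the definition of $\Delta^T$ and Lemma A.2, it has a partner at distance less than $\delta$ whose action is less than $s$.

For (b), take (say) a path $\phi$ with $S_1(\phi)\le s\le\kappa$, at distance more than $\delta+h$ from the level set $\{S_2\le s\}$, for some $h>0$. Under any coupling the failure probability is at least

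$$P\{\|x_1^\varepsilon-\phi\|<h\}-P\{\|x_2^\varepsilon-\phi\|\le\delta+h\}.$$

The first term is at least $e^{-(s+o(1))/\varepsilon}$. The second is at most $e^{-s'/\varepsilon}$ for some $s'>s$.

If the rate functions agree, (a) and a diagonal argument give exponential equivalence. If they differ, then $\Delta^T(\kappa)>0$ for some $\kappa$, and (b) excludes it. □

Next consider steps $a_n\sim\kappa/\log n$ in place of $\varepsilon$, interpolated at the times $\sum_{k\le n}a_k$. On a bounded window after a large time $t$, the steps are $(1+o(1))\kappa/\log t$. For the finite state model, the argument of Section 4.3 therefore gives B1 with $t_k\to\infty$ and $\varepsilon_k=\kappa/\log t_k$. In this regime our result becomes an almost sure statement on the whole half-line.

**Theorem 5.2.** *Let $x_1,x_2$ be two processes that satisfy* B1 *in this modified form. Assume* B2 *and* B3 *with $\bar\kappa>\kappa$, and suppose that $x_i(t)\in F_i^\circ$ for all $t$, a.s. Then for each $h>0$ some coupling has*

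$$\limsup_{t\to\infty}|x_1(t)-x_2(t)|\le\Delta(\kappa)+h\quad a.s.,$$

*and under every coupling this upper limit is at least $\Delta(\kappa)$ a.s.*

**Proof.** Construct the cuts of Section 2 from some large index on, using $\varepsilon_j=\kappa/\log t_j$ at $t_j$. Since $\varepsilon_{j+n}/\varepsilon_j\to1$ for fixed $n$, the proof of Lemma 2.3 applies for large $j$. The sequence $e^{-c/\varepsilon_j}=t_j^{-c/\kappa}$ is summable whenever $c>\kappa$.

By the Borel–Cantelli lemma, each of the following happens only finitely often:

- a run of $m$ noncuts;
- a failure of the coupling in Lemma 2.3;
- a cut at which $|x_i(t_j)|_i\ge2r$.

For the last event, note that on it $G_j^-=\lambda Z>\bar\kappa$, so its probability is at most $2e^{-\bar\kappa/\varepsilon_j}$. This proves the first claim.

For the second, let $\delta<\Delta(\kappa)$, and place the slots in the proof of Theorem 3.1 inside $[t,2t]$, with $\varepsilon=\kappa/\log t$. The distance exceeds $\delta$ somewhere in $[t,2t]$ with probability tending to 1. So a.s. it does so at arbitrarily large times. □

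## 6. Example: replacing the noise

**6.1. Exogenous noise.** We first show that memory and state dependence can be removed without error in the limit. We use the condition of Azencott and Ruget [3],

$$|H(x,\alpha)-H(y,\alpha)|\le K|x-y|\,|\alpha| .\tag{6.1}$$

It holds for the finite state model: use (4.1) when $|\alpha|\ge1$, and smoothness together with $H(x,0)=0$ when $|\alpha|\le1$.

**Theorem 6.1.** *Let $x^\varepsilon$ satisfy the hypotheses of Section* 4.1, *together with* (6.1), B2 *and* B3. *There is a bounded function $f(x,\zeta)$, Lipschitz in $x$ uniformly in $\zeta$, and for each $\varepsilon$ an i.i.d. sequence $\zeta_n$, with the following property. Let $y^\varepsilon$ be the interpolation, with mesh $\sqrt\varepsilon$, of*

$$Y_{n+1}=Y_n+\sqrt\varepsilon\,f(Y_n,\zeta_{n+1}),\qquad Y_0=x^\varepsilon(0).$$

*Then for every $\kappa\in(0,\bar\kappa)$ there are couplings under which the distance between $x^\varepsilon$ and $y^\varepsilon$ on $[0,e^{\kappa/\varepsilon}]$ tends to zero in probability.*

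**Proof.** For $l\ge0$, the sets $C_l(x)=\{\beta:L(x,\beta)\le l\}$ are nonempty, compact and convex, and lie in a fixed ball $D$. They are continuous in $l$, by convexity and compactness. By (6.1) and the inclusion (2.4) of [7], they are $K$-Lipschitz in $x$ for the Hausdorff distance. In particular $\bar b$ is Lipschitz, since $C_0(x)=\{\bar b(x)\}$.

There is a map $\Pi(C,v)\in C$, defined for compact convex $C$ and $v\in\mathbb R^d$, that is jointly Lipschitz and equals $v$ when $v\in C$ [2, Section 9.4]. For $\zeta=(l,v)$, put $f(x,\zeta)=\Pi(C_l(x),v)$.

Let $v$ be uniform on $D$, and let $l$ be independent of $v$ and exponential with mean $\sqrt\varepsilon$. Laplace's method gives

$$\sqrt\varepsilon\log Ee^{\langle\alpha,f(x,\zeta)\rangle/\sqrt\varepsilon}\ \longrightarrow\ \sup_{l,v}\big[\langle\alpha,f(x,(l,v))\rangle-l\big]=H(x,\alpha).$$

The convergence is locally uniform in $x$, because both sides are uniformly Lipschitz. Conditioning successively on the steps now gives (4.2) for $y^\varepsilon$, with the same $H$. Assumptions B2 and B3 involve only $H$ and the starting point, and $\Delta_0=\Delta(\kappa)=0$. Theorem 2.1 and a diagonal argument complete the proof. □

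**6.2. Gaussian noise.** A model that matches only the first two moments does less well.

**Theorem 6.2.** *Assume* B1, *with $\bar x_1=\bar x_2=0$. Suppose that both Hamiltonians are $C^3$ near $(0,0)$. Suppose that they share a matrix $A=D\bar b_i(0)$, whose eigenvalues have negative real part, and a positive definite matrix $\Sigma=\nabla_\alpha^2H_i(0,0)$. Then $\Delta(\kappa)\le C\kappa$ for small $\kappa$. If $H_1(0,\cdot)\ne H_2(0,\cdot)$, then also $\Delta(\kappa)\ge c\kappa$ for small $\kappa$, with $c>0$.*

**Proof.** Put $\ell_i(x,u)=L_i(x,\bar b_i(x)+u)$. For small $x$ and $u$,

$$\ell_i(x,u)=\tfrac12\langle u,\Sigma^{-1}u\rangle\big(1+O(|x|+|u|)\big).\tag{6.2}$$

By convexity, $\ell_i(x,u)\ge c\,w(u)$ for small $x$ and all $u$, where $w(u)=|u|^2\wedge|u|$.

Let $\phi\in\Phi_1(s)$ with $s\le\kappa$, and put $u=\dot\phi-\bar b_1(\phi)$. By Lemma A.1, $\phi$ stays near 0 when $\kappa$ is small. Hence $\int w(u)\,dt\le C\kappa$. Since $|u|\le\sqrt\kappa+w(u)/\sqrt\kappa$, for each $a>0$ we have

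$$\int_{-\infty}^te^{-a(t-t')}|u(t')|\,dt'\le C_a\sqrt\kappa .\tag{6.3}$$

Linear stability now gives $\|\phi\|\le C\sqrt\kappa$.

For a large constant $C_1$, put $u'=\big(1-C_1(\sqrt\kappa+|u|)\big)_+u$. Let $\psi$ solve $\dot\psi=\bar b_2(\psi)+u'$, obtained as a limit of solutions started from 0 at times tending to $-\infty$. By (6.3), $\|\psi\|\le C\sqrt\kappa$, with $C$ independent of $C_1$. For $C_1$ large, (6.2) gives $\ell_2(\psi,u')\le\ell_1(\phi,u)$. So $\psi\in\Phi_2(s)$.

The difference $z=\phi-\psi$ is bounded and satisfies

$$\dot z=Az+O(\kappa)+(u-u'),\qquad|u-u'|\le C_1\sqrt\kappa\,|u|+C_1w(u).$$

Variation of constants and (6.3) give $\|z\|\le C\kappa$. The argument is symmetric in the indices, so the upper bound follows.

For the lower bound, we may suppose that $g=H_1(0,\alpha)-H_2(0,\alpha)>0$ for some $\alpha$. Let $\phi$ vanish up to time 0, solve $\dot\phi=\nabla_\alpha H_1(\phi,\alpha)$ on $[0,t]$, and follow a trajectory afterwards. Then $S_1(\phi)\le Ct$ for small $t$. If $\|\psi-\phi\|\le\delta$, then

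$$S_2(\psi)\ge\int_0^t\big[\langle\alpha,\dot\psi\rangle-H_2(\psi,\alpha)\big]dt'\ge S_1(\phi)+t\big(g-o(1)\big)-2|\alpha|\delta$$

as $t,\delta\to0$. Taking $t=\kappa/C$ and $\delta=gt/(4|\alpha|)$ shows that $\Delta(\kappa)\ge\delta$. □

Consider a finite state model started at a linearly stable equilibrium, with $\Sigma$ positive definite, and compare it with the Gaussian process $dy=Ay\,dt+\sqrt\varepsilon\,\Sigma^{1/2}dW$, $y(0)=0$. The algorithm has bounded steps, so its Hamiltonian is not quadratic. Hence, for small fixed $\delta$, the best coupling keeps the error below $\delta$ for a time $\exp(c'\delta/\varepsilon)$, and no coupling does so for a time $\exp(C'\delta/\varepsilon)$. Theorems 2.1 and 3.1 locate the transition between these two behaviors where $\Delta(\kappa)$ crosses $\delta$.

## Appendix

We omit the index $i$ and assume B1.

**Lemma A.1.** *Let $\bar x$ be asymptotically stable, let $F$ be a compact subset of its domain of attraction, and let $\eta>0$. There are $c,T,r>0$ such that a path $\phi:[0,t]\to F$ has $|\phi(t)-\bar x|<\eta$ in each of the following cases:*

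*(a) $t\ge T$ and the action on $[t-T,t]$ is at most $c$;*

*(b) $|\phi(0)-\bar x|\le r$ and the total action is at most $c$.*

*Under* B2, *for $s\le\bar\kappa$, $\Phi(s)$ is the set of $F$-valued paths on $\mathbb R$ with action at most $s$. Its elements tend to $\bar x$ at both ends, and $\Phi(0)$ consists of the constant path.*

*Finally, any sequence of $F$-valued paths of bounded action, on intervals that exhaust $\mathbb R$, has a locally uniformly convergent subsequence. The action is lower semicontinuous along it.*

**Proof.** Choose $T$ so that all trajectories from $F$ are within $\eta/2$ of $\bar x$ at time $T$. If no $c$ worked in (a), compactness of the level sets would give a trajectory that violates this choice.

Case (b) follows from (a) when $t\ge T$. When $t\le T$, extend the path to $[0,T]$ by a trajectory. As $c,r\to0$, such paths converge to the constant trajectory, by the same compactness.

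By (a), an $F$-valued path on $\mathbb R$ with finite action tends to $\bar x$ at both ends, and is constant if its action is zero. By B2, the elements of $\Phi(s)$ are $F$-valued. The last assertions follow from B1 and a diagonal argument. □

**Lemma A.2.** *Let $\psi$ have finite positive action. Suppose either that $\psi$ is defined on $[0,T]$, or that* B2 *holds and $\psi\in\Phi(\bar\kappa)$. Then $\psi$ is a uniform limit of paths with strictly smaller action that agree with it on an initial interval.*

**Proof.** Let $t^*$ be the infimum of the times after which $\psi$ spends no action. In the second case it may be $+\infty$. For $t<t^*$, let $\psi_t$ follow $\psi$ up to time $t$ and a trajectory afterwards. Its action is strictly smaller than that of $\psi$.

Let $t\uparrow t^*$. If $t^*<\infty$, then $\psi_t\to\psi$ uniformly by continuous dependence on initial data, which is uniform in time on compact subsets of the domain of attraction. If $t^*=\infty$, then $\psi(t)\to\bar x$, and uniform convergence follows from stability. □
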